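# DISTANCE-AWARE SAMPLING FOR SMOOTH CONVEX BLOCK-COORDINATE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Some blocks of parameters start much farther from a solution than others. We ask how much this unevenness is worth, and how much of its value can be recovered from observed displacement. We study convex objectives with $n$ blocks of arbitrary dimension, each 1-smooth, accessed through exact block gradients. Let $d$ be the vector of blockwise distances to a minimizer. For every $d\neq0$ and all sufficiently small $\varepsilon$, we determine the number of queries needed for accuracy $\varepsilon$ up to absolute constants. It is $n\|d\|_2/\sqrt\varepsilon$ if the order of the queried blocks is drawn in advance, $\sqrt n\|d\|_1/\sqrt\varepsilon$ if it may adapt, and $\|d\|_{2/3}/\sqrt\varepsilon$ if each block's distance is known. The lower bounds cover all randomized methods of each kind. The adaptive rate is attained by **distance-aware sampling**, in which a block's largest displacement sets both its step size and how often it is queried. For $\varepsilon\le\|d\|_1^2$, this method uses $O(n\log n\,(\|d\|_1^2/\varepsilon)^{1/3}+\sqrt n\|d\|_1/\sqrt\varepsilon)$ queries in expectation. Among zero-respecting methods, this is minimax optimal over $\ell_1$ balls up to the logarithm.

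## 1 INTRODUCTION

The best diagonal scaling for a gradient method depends on how far each parameter has to move. Anonymous (2026) proposes to replace this unknown distance by the parameter's largest observed displacement. The analysis of the resulting method, DA-AdaGrad, suggests that the benefit grows with the dispersion of the distances. However, it compares two upper-bound expressions on one fixed trajectory. It leaves open whether displacement yields a faster algorithm on its own trajectory, and whether any other use of the observations could do better.

We answer these questions for smooth convex problems in which the unit of work is the gradient of one block, such as a coordinate, a feature group or a layer. An optimizer then chooses both how far to move each block and how often to query it. The second choice is essential. If the query schedule ignores the observations, no step-size rule improves by more than a constant factor on the worst case of uniformly sampled accelerated coordinate descent, however uneven the distances are.

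Our methods use the running maximum of displacement for both choices. Raising the scale of a block that has moved far lowers a potential function. That decrease pays for querying the block more often and for any delay in raising its scale.

The contributions are as follows. All assume exact gradients, and the lower bounds allow blocks of arbitrary dimension.

- **Three exact complexities.** At sufficiently high accuracy, fixed, adaptive and distance-informed schedules cost $n^{3/2}/\sqrt\varepsilon$ times the power mean of the distances of order $2$, $1$ and $2/3$, respectively, up to absolute constants. Displacement attains the adaptive optimum.
- **Cubic convergence.** DA-ACD takes only a budget and a target accuracy. For $T\le n$ it reaches any target above a constant times $\|d\|_1^2/T^3$ with $O(Tn\log n)$ expected queries. Among zero-respecting methods, it is optimal up to $\log n$ on every $\ell_p$ ball with $1\le p\le2$.
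- **Adaptation to individual profiles.** DA-CD needs no target accuracy. When $\|d\|_1^2/n\le\varepsilon\le\|d\|_2^2/64$, it is optimal among zero-respecting methods up to $\log^2n$ for each individual $d$, including sparse ones.

The upper bounds also allow block-separable penalties and constraints. They concern new algorithms rather than DA-AdaGrad itself.

## 2 RELATED WORK

DoG sets a global step size from the largest displacement (Ivgi et al., 2023), and Anonymous (2026) uses this statistic coordinatewise. Online methods with coordinatewise distances in their regret bounds are known (Streeter & McMahan, 2012; Orabona & Tommasi, 2017). All of them read a whole gradient at each step.

Accelerated coordinate descent is usually analyzed with fixed sampling probabilities (Nesterov, 2012; Fercoq & Richtárik, 2015; Allen-Zhu et al., 2016). Qu & Richtárik (2016) allow arbitrary probabilities. Their theorem supplies our fixed-schedule and informed upper bounds, and our inner solver. Adaptive probabilities have been studied by Perekrestenko et al. (2017) and Stich et al. (2017), among others. Karimireddy et al. (2019) noted the lack of simply described function classes on which such schemes provably beat uniform sampling. We give such classes, with matching lower bounds.

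Cubic rates over the $\ell_1$ ball were recently obtained with full gradients under Euclidean smoothness: for quadratics by Ouyang (2026), and in general, up to logarithms, by Martínez-Rubio et al. (2026) and Loginov et al. (2026). Ouyang also gives special treatment to a limited set of coordinates. For scalar blocks, applying these results to a Moreau envelope is another natural route to the exponent $1/3$, so we do not claim that exponent as new in that case. For general blocks, our fixed-schedule lower bound rules out such a route with full gradients or uniform sampling.

We use several existing techniques. DA-CD is a monotone reweighting scheme related to those of Ene & Vladu (2019) and Clarkson (1995). DA-ACD uses the accelerated proximal framework of Monteiro & Svaiter (2013) and the momentum damping of Carmon et al. (2022). The inner solver combines the regularization schedules of Allen-Zhu & Hazan (2016) and Allen-Zhu (2018). The lower bounds use randomly rotated chains (Woodworth & Srebro, 2016) and chains hidden among many components (Carmon et al., 2021).

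## 3 PRELIMINARIES

Let $w=(w_1,\dots,w_n)$ have $n\ge2$ Euclidean blocks. We minimize
$$F(w)=f(w)+\sum_i h_i(w_i),$$
where $f$ is convex and differentiable, and each $h_i$ is closed and convex with a computable proximal map. Each $\nabla_if$ is 1-Lipschitz in $w_i$. Known unequal smoothness constants reduce to this case by rescaling. A *query* $(w,i)$ returns $\nabla_if(w)$.

The initial point is $0$, with $F(0)<\infty$. Fix a minimizer $w^\star$, write $F^\star=F(w^\star)$, and let the *profile* $d\ne0$ satisfy $\|w_i^\star\|\le d_i$. For scales $s_i\ge1$, let $S$ multiply block $i$ by $s_i$, and write $\|w\|_S^2=\sum_is_i\|w_i\|^2$.

We use the following result of Qu & Richtárik (2016, Theorems 3.2 and 6.2 of the arXiv version). Let $\Psi=f+\psi$, with $\psi$ closed, convex and block-separable, have a minimizer $x^\circ$. Their method ALPHA queries block $i$ with probability $p_i>0$. With $\theta=\min_ip_i$, or with $\theta=1$ when $\psi=0$, its output after $N$ queries from $x_0\in\operatorname{dom}\psi$ satisfies
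$$\mathbb E\Psi(x_N)-\Psi(x^\circ)\le\frac{4(1-\theta)(\Psi(x_0)-\Psi(x^\circ))+2\theta^2\sum_i\|x_{0,i}-x_i^\circ\|^2/p_i^2}{((N-1)\theta+2)^2}.\tag{1}$$
For $\psi=0$ and $x_0=0$, this is at most $2N^{-2}\sum_id_i^2/p_i^2$. Uniform sampling therefore needs $O(n\|d\|_2/\sqrt\varepsilon)$ queries. The best choice is $p_i\propto d_i^{2/3}$, with zero-distance blocks omitted, and it needs $O(\|d\|_{2/3}/\sqrt\varepsilon)$.

**Complexities.** Let $\mathcal F_0(d)$ contain the problems above with $h=0$, profile $d$ and arbitrary finite block dimensions. Let $\mathcal F(d)$ be the union of these classes over all permutations of $d$. Each quantity below is the smallest query budget with which a randomized method finds an $\varepsilon$-minimizer with probability at least $3/4$ on every problem in the class. The method may know $d$, $\varepsilon$ and the dimensions.

| Quantity | Class | Allowed methods |
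|---|---|---|
| $N_{\rm fixed}$ | $\mathcal F(d)$ | The sequence of queried blocks is drawn before any answer is seen |
| $N_{\rm adapt}$ | $\mathcal F(d)$ | All |
| $N_{\rm informed}$ | $\mathcal F_0(d)$ | All |
| $N_{\rm zr}$ | $\mathcal F(d)$ | Zero-respecting |

Fixed schedules include full gradients, cyclic orders and fixed sampling distributions, with arbitrary query points. A method is *zero-respecting* if each scalar entry of its query points and output stays zero until an answer has been nonzero in that entry. Standard coordinate, greedy, working-set and diagonally scaled methods have this property. So do ours when $h=0$, because they only form blockwise linear combinations of answers.

## 4 DISTANCE-AWARE SAMPLING

Both methods call a proximal solver in which the scale $s_i$ costs about $\sqrt{s_i}$ queries to block $i$.

**Lemma 4.1 (Cost of a scaled step).** *Given $y$, scales $s_i\ge1$ and $\zeta\in(0,1]$, a randomized procedure $\mathrm{Prox}(y,s,\zeta)$ returns $x$ and $g\in\partial F(x)$ with*
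$$\|g+S^{-1}(x-y)\|_S\le\zeta\|x-y\|_{S^{-1}}.\tag{2}$$
*Its expected number of queries is $O(Z\log(2/\zeta)+n\log Z)$, where $Z=\sum_i\sqrt{s_i}$.*

Appendix A gives the procedure and its proof.

### 4.1 Displacement from a fixed anchor

The first method repeatedly solves a problem regularized around the initial point. It then spends a fixed amount of additional scale on the blocks whose displacement is largest relative to their current scale.

**Algorithm 1** Distance-Aware Coordinate Descent (DA-CD)

**Input:** number of rounds $K$, scale budget $M\ge n$

1. Set $s_{1,i}\leftarrow1$ and $\zeta\leftarrow1/(2M+2K)$.
2. For $k=1,\dots,K$:
   - Compute $(w_k,g_k)\leftarrow\mathrm{Prox}(0,s_k,\zeta)$. If $w_k=0$, return $0$.
   - Set $s_{k+1,i}\leftarrow\max\{s_{k,i},\|w_{k,i}\|/\tau_k\}$, choosing $\tau_k>0$ so that $\sum_i(s_{k+1,i}-s_{k,i})=M/K$.
3. Return the point $w_{K+1}$ computed by $\mathrm{Prox}(0,s_{K+1},\zeta)$.

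The threshold $\tau_k$ exists by continuity. If $w_k=0$, then (2) gives $g_k=0$, so the early output is optimal.

### 4.2 Extension to momentum

The second method confines each block of its momentum iterate $z$ to a ball. A step that would leave a ball is shortened. That ball then grows by a factor of 8, and the block's scale grows by a factor of 16.

**Algorithm 2** Distance-Aware Accelerated Coordinate Descent (DA-ACD)

**Input:** integer budget $T\ge1$, target accuracy $\varepsilon>0$

1. Set $K\leftarrow\min\{T,n\}$, $\eta\leftarrow(T/K)^2$ and $\beta\leftarrow T\sqrt{\varepsilon/K}$.
2. Set $A\leftarrow0$, $w\leftarrow0$, $z\leftarrow0$ and all levels $j_i\leftarrow0$.
3. Repeat $K$ times:
   - Set $s_i\leftarrow\eta16^{j_i}$, $a\leftarrow(1+\sqrt{1+4A})/2$ and $y\leftarrow(Aw+az)/a^2$.
   - Compute $(x,g)\leftarrow\mathrm{Prox}(y,s,1)$.
   - Take the largest $\rho\in(0,1]$ with $\|z_i-\rho as_ig_i\|\le\beta8^{j_i}$ for all $i$.
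   - Set $z\leftarrow z-\rho aSg$ and $w\leftarrow\dfrac{(1-\rho)Aw+\rho a^2x}{A+\rho a}$, then $A\leftarrow A+\rho a$.
   - Increase $j_i$ by one for every $i$ with $\|z_i\|=\beta8^{j_i}$.
4. Return $w$.

Each round starts strictly inside all the balls, so $\rho$ exists. If $\delta_i^{\max}$ is the largest value of $\|z_i\|$ so far, then up to absolute constants
$$\sqrt{s_i/\eta}\asymp\big(1+\gamma(\delta_i^{\max})^2\big)^{1/3},\qquad\gamma=\beta^{-2}.$$
This is the ideal allocation $d_i^{2/3}$, with squared distance replaced by the displacement factor of Anonymous (2026).

## 5 THEORETICAL RESULTS

The first two error bounds hold almost surely. Only the query counts are in expectation.

**Theorem 5.1 (Error bound for DA-CD).** *DA-CD uses $O(K\sqrt{nM}\log(M+K))$ expected queries. For every $\beta>0$ with $\sum_i\log_2(1+d_i^2/\beta^2)\le K/4$, its output satisfies*
$$F(w)-F^\star\le\frac{32\beta^2}{K}+\frac{144\|d\|_1^2}{M}.\tag{3}$$
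*In particular, the first term can be replaced by $32(12/p)^{2/p}\|d\|_p^2/K^{1+2/p}$ for any $0<p\le2$.*

The proof is in Appendix B. If $d$ has $m$ nonzero entries, we may take $\beta^2=\|d\|_\infty^2/(2^{K/(4m)}-1)$. The error then falls geometrically to the level of the second term, without any strong convexity assumption.

**Theorem 5.2 (Error bound for DA-ACD).** *With $K$ and $\beta$ as in Algorithm 2, suppose that*
$$H:=\sum_i\min\{d_i^2,\beta d_i\}\le K\beta^2/64.\tag{4}$$
*Then DA-ACD returns an $\varepsilon$-minimizer using $O(nT+nK\log n)$ expected queries. Condition (4) holds if, for some $p\in[1,2]$,*
$$\varepsilon\ge\frac{4096\,\|d\|_p^2}{T^2\min\{T,n\}^{2/p-1}}.\tag{5}$$

The proof is in Appendix C. The next theorem shows that, at high accuracy, no other use of the observations improves on DA-ACD by more than a constant factor.

**Theorem 5.3 (The value of blockwise distances).** *For every $d\ne0$ and all sufficiently small $\varepsilon$, up to absolute constants,*
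$$N_{\rm fixed}\asymp\frac{n\|d\|_2}{\sqrt\varepsilon},\qquad N_{\rm adapt}\asymp\frac{\sqrt n\,\|d\|_1}{\sqrt\varepsilon},\qquad N_{\rm informed}\asymp\frac{\|d\|_{2/3}}{\sqrt\varepsilon}.$$
*The first two relations hold whenever $\varepsilon\le\|d\|_1^2/(1024\,n^3\log^2n)$, and DA-ACD attains the second.*

The proof is in Appendix D.

**How much does dispersion help?** Let $\mathrm{CV}(d_i)$ be the standard deviation of the distances divided by their mean. In the range of Theorem 5.3,
$$\frac{N_{\rm fixed}}{N_{\rm adapt}}\asymp\sqrt{1+\mathrm{CV}(d_i)^2}.$$
A coefficient of variation thus governs the gain, as the fixed-trajectory calculation of Anonymous (2026) suggested. In our model it is that of the distances rather than their squares, and no alignment assumption is needed. When one block carries all the distance, the three complexities are in the proportion $n:\sqrt n:1$.

**What happens at moderate accuracy?** There is also a cost for finding the blocks that must move. Let $\kappa=\kappa(d,\varepsilon)$ be the unique positive solution of
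$$\sum_i\min\Big\{1,\frac{d_i^2}{\kappa\varepsilon}\Big\}=\kappa.\tag{6}$$

**Theorem 5.4 (Zero-respecting complexity).** *For every $d$ and $\varepsilon\le\|d\|_2^2/64$,*
$$N_{\rm zr}\ge\frac1{1024}\max\Big\{n\kappa,\ \frac{\sqrt n\|d\|_1}{\sqrt\varepsilon}\Big\}.\tag{7}$$

*(a) If also $\varepsilon\ge\|d\|_1^2/n$, then DA-CD gives $N_{\rm zr}=O(n\kappa\log^2n)$.*

*(b) Let $1\le p\le2$ and $\varepsilon\le D^2/64$. Put $X=(D^2/\varepsilon)^{p/(p+2)}$ and $Y=n^{3/2-1/p}D/\sqrt\varepsilon$. Then*
$$\Omega(nX+Y)\le\sup_{\|d\|_p\le D}N_{\rm zr}\le O(nX\log n+Y),$$
*and DA-ACD attains the upper bound with one budget for the whole ball.*

The proof is in Appendix E.

## 6 CONCLUSION

For smooth convex problems with exact block gradients, running maximum displacement recovers, at high accuracy and up to a constant, all the benefit of uneven distances that an uninformed method can obtain in the worst case. To do so it must control the query schedule as well as the step sizes.

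Three questions remain open. For $\|d\|_1^2/n^3<\varepsilon<\|d\|_1^2/n$, our bounds match up to logarithms over $\ell_p$ balls with $1\le p\le2$, but not for every individual profile. The term $n\kappa$ is proved necessary only for zero-respecting methods. Finally, we do not treat noisy gradients.

## A THE PROXIMAL SOLVER

Write $|x|=\|x\|_{S^{-1}}$ and $\Lambda=\sum_is_i\le Z^2$. Below, $\Psi=f+\psi$ is $F$ plus a block-separable quadratic that is $\mu$-strongly convex in $|\cdot|$.

### A.1 Two Basic Steps

**Epochs.** Put $t_i=\max\{1,s_i/\mu\}$ and $Z_\mu=\sum_i\sqrt{t_i}\le n+Z/\sqrt\mu$. An *epoch* runs ALPHA for $\lceil4Z_\mu\rceil$ steps with $p_i=\sqrt{t_i}/Z_\mu$ and $\theta=\min_ip_i$.

Let $t=\min_it_i$. Since $\theta^2/p_i^2\le t\mu/s_i$, strong convexity bounds the numerator in (1) by $8t$ times the initial gap. The denominator is at least $16t$. An epoch therefore at least halves the expected gap of $\Psi$.

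**Full steps.** The point $x+\xi$ is a convex combination, with weights $s_i/\Lambda$, of the points obtained by adding $\Lambda\xi_i/s_i$ to block $i$ of $x$. Convexity and block smoothness give
$$f(x+\xi)\le f(x)+\langle\nabla f(x),\xi\rangle+\tfrac\Lambda2|\xi|^2.$$
Thus $f$ is $\Lambda$-smooth in $|\cdot|$. A *full step* computes
$$x^+=\arg\min_v\{\langle\nabla f(x),v\rangle+\tfrac\Lambda2|v-x|^2+\psi(v)\}.$$
It satisfies the standard proximal-gradient inequality
$$\Psi(x^+)+\tfrac\Lambda2|x^+-v|^2\le\Psi(v)+\tfrac\Lambda2|x-v|^2\quad\text{for all }v.\tag{8}$$
With $2n$ queries it also yields $r=\nabla f(x^+)-\nabla f(x)-\Lambda S^{-1}(x^+-x)\in\partial\Psi(x^+)$. Taking $v=x$ in (8) gives
$$\|r\|_S^2\le4\Lambda^2|x^+-x|^2\le8\Lambda(\Psi(x)-\min\Psi).\tag{9}$$

### A.2 Proof of Lemma 4.1

Let $\Phi=F+\frac12|\cdot-y|^2$ have minimizer $x^\circ$, and put $D=|x^\circ-y|$. Let $\mu_j=4^j$, $J=\lceil\log_4\Lambda\rceil$ and $q=\lceil2\log_2(120/\zeta)\rceil$. One trial has two phases.

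*Decreasing regularization.* Let $\Psi_j=F+\frac{\mu_j}2|\cdot-y|^2$. Then $\Psi_j\le\Psi_{j+1}$ and
$$\min\Phi\le\min\Psi_j\le\Psi_j(x^\circ)\le\min\Phi+\mu_jD^2/2.$$
By (8), a full step on $\Psi_J$ from $y$ gives a point $x$ with $\Psi_J(x)-\min\Phi\le\mu_JD^2$. For $j=J-1,\dots,0$, run three epochs on $\Psi_j$. Inductively,
$$\mathbb E\Psi_j(x)-\min\Phi\le\mu_{j+1}D^2/8+\mu_jD^2/2=\mu_jD^2.$$
After $q$ further epochs on $\Psi_0=\Phi$, we have a point $x_0$ with expected gap at most $\sigma^2:=2^{-q}D^2$.

*Increasing regularization.* Put $\Phi_0=\Phi$. For $j=1,\dots,J$, define the $\mu_j$-strongly convex function
$$\Phi_j=\Phi_{j-1}+\tfrac12(\mu_j-\mu_{j-1})|\cdot-x_{j-1}|^2,$$
and obtain $x_j$ by four epochs on it from $x_{j-1}$. The gap of $x_{j-1}$ for $\Phi_j$ is at most its gap for $\Phi_{j-1}$. Hence
$$\mathbb E[\Phi_j(x_j)-\min\Phi_j]\le16^{-j}\sigma^2.$$
Finish with a full step on $\Phi_J$, giving $x=x_{J+1}$ and $r_J\in\partial\Phi_J(x)$. This step does not increase $\Phi_J$.

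Strong convexity, applied to each pair of consecutive points, gives $\mathbb E|x_j-x_{j-1}|\le23\cdot8^{-j}\sigma$ for $1\le j\le J+1$. Summing gives $\mathbb E|x-x_{j-1}|\le27\cdot8^{-j}\sigma$. The vector
$$r=r_J-\sum_{j=1}^J(\mu_j-\mu_{j-1})S^{-1}(x-x_{j-1})$$
belongs to $\partial\Phi(x)$. By (9),
$$\mathbb E\|r\|_S\le\sqrt8\,\sigma+27\sigma\sum_{j\ge1}2^{-j}\le30\sigma\le\zeta D/4.$$
With probability at least $1/2$, we therefore have $\|r\|_S\le\zeta D/2$. In that case $|x-x^\circ|\le\|r\|_S\le D/2$, so $|x-y|\ge D/2$. Then $g=r-S^{-1}(x-y)\in\partial F(x)$ satisfies (2).

Condition (2) can be checked, so we repeat independent trials until it holds. Each trial costs
$$O\Big(qZ+\sum_{j=0}^J(n+2^{-j}Z)\Big)=O(Z\log(2/\zeta)+n\log Z)$$
queries, and the expected number of trials is at most two. □

## B PROOF OF THE DA-CD BOUND

*Proof of Theorem 5.1.* We always have $\sum_is_{k,i}\le2M$, so $Z\le\sqrt{2nM}$. Lemma 4.1 gives the query count.

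Assume there is no early return. Put $R=\|d\|_1$, $B=M/K$, and
$$\Phi_k=F+\tfrac12\|\cdot\|_{S_k^{-1}}^2,\qquad E_k=\min\Phi_k-F^\star,\qquad r_k=g_k+S_k^{-1}w_k.$$
Since $r_k\in\partial\Phi_k(w_k)$, strong convexity gives
$$\Phi_k(w_k)-F^\star\le E_k+\tfrac12\|r_k\|_{S_k}^2.\tag{10}$$
With (2), this implies $F(w_{K+1})-F^\star\le E_{K+1}$.

*Decrease of the potential.* Let
$$\Delta_k=\Phi_k(w_k)-\Phi_{k+1}(w_k)=\frac12\sum_i\|w_{k,i}\|^2\Big(\frac1{s_{k,i}}-\frac1{s_{k+1,i}}\Big).$$
A block whose scale increases has $\|w_{k,i}\|=\tau_ks_{k+1,i}$, so it contributes at least $\tau_k^2(s_{k+1,i}-s_{k,i})/2$. Thus $\Delta_k\ge\tau_k^2B/2$.

Also $\|w_k\|_{S_k^{-1}}\le\sum_i\|w_{k,i}\|\le2M\tau_k$, so (2) gives $\|r_k\|_{S_k}\le\tau_kM/(M+K)$. Consequently $\|r_{k,i}\|\le\tau_k$ for every $i$, and $\|r_k\|_{S_k}^2\le\tau_k^2B/4$. By (10),
$$E_{k+1}\le\Phi_k(w_k)-F^\star-\Delta_k\le E_k-\Delta_k/2.\tag{11}$$

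*Size of the potential.* Convexity and $\zeta\le1/2$ give
$$E_k\le\langle g_k,w_k-w^\star\rangle+\tfrac12\|w_k\|_{S_k^{-1}}^2\le\langle S_k^{-1}w_k-r_k,w^\star\rangle\le\sum_i\frac{\|w_{k,i}\|d_i}{s_{k,i}}+\tau_kR.$$
Let $V_k=\{i:s_{k+1,i}\ge2s_{k,i}\}$ and $b_k=\sum_{i\in V_k}d_i^2/s_{k,i}$. Outside $V_k$ we have $\|w_{k,i}\|/s_{k,i}\le2\tau_k$. On $V_k$ we have $\sum_{i\in V_k}\|w_{k,i}\|^2/s_{k,i}\le4\Delta_k$. Cauchy–Schwarz gives $E_k\le3\tau_kR+2\sqrt{\Delta_kb_k}$. Squaring and using (11),
$$E_k^2\le(E_k-E_{k+1})(72R^2/B+16b_k).$$
We may assume $E_{K+1}>0$. Since the $E_k$ are nonincreasing,
$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac1{72R^2/B+16b_k}.\tag{12}$$

*Counting rounds.* If block $i$ has belonged to $j$ earlier sets $V_k$, its scale is at least $2^j$. Hence
$$\#\{k:b_k>\beta^2\}\le\sum_i\sum_{j\ge0}\min\{1,2^{-j}d_i^2/\beta^2\}\le2\sum_i\log_2(1+d_i^2/\beta^2)\le K/2.$$
For the middle inequality, $\sum_j\min\{1,2^{-j}t\}$ equals $2t$ when $t\le1$ and is at most $2+\log_2t$ when $t>1$.

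Summing (12) over the remaining rounds, of which there are at least $K/2$, proves (3). Finally, $\log_2(1+t)\le(3/p)t^{p/2}$ for $0<p\le2$. The choice $\beta^p=12\|d\|_p^p/(pK)$ is therefore admissible and gives the last claim. □

## C PROOF OF THE DA-ACD BOUND

**Lemma C.1 (Joint control of error and scales).** *After every round of Algorithm 2,*
$$\eta A(F(w)-F^\star)+\frac{\beta^2}{16}\sum_i(4^{j_i}-1)\le4H.$$

*Proof.* In one round, $a^2=A+a$, and (2) with $\zeta=1$ says $\langle g,x-y\rangle\le-\frac12\|g\|_S^2$. By convexity,
$$\begin{aligned}a^2(F(x)-F^\star)-A(F(w)-F^\star)&\le A\langle g,x-w\rangle+a\langle g,x-w^\star\rangle\\&=a^2\langle g,x-y\rangle+a\langle g,z-w^\star\rangle\\&\le-\tfrac{a^2}2\|g\|_S^2+a\langle g,z-w^\star\rangle.\end{aligned}$$
Mark updated quantities by $+$, before the levels change. We have
$$A^+F(w^+)\le(1-\rho)AF(w)+\rho a^2F(x),$$
$$\tfrac12\|z^+\|_{S^{-1}}^2-\tfrac12\|z\|_{S^{-1}}^2=-\rho a\langle g,z\rangle+\tfrac{\rho^2a^2}2\|g\|_S^2.$$
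Since $\rho^2\le\rho$, the potential $P=A(F(w)-F^\star)+\frac12\|z\|_{S^{-1}}^2$ satisfies
$$P^+-P\le\langle S^{-1}(z^+-z),w^\star\rangle.\tag{13}$$

When block $i$ leaves level $j$, its value $\bar z_{i,j}$ has norm $\beta8^j$. Raising its scale therefore lowers $\eta P$ by $\frac{15}{32}\beta^24^j$. These decreases total $\frac5{32}\beta^2(4^{j_i}-1)$.

Let $u_i$ be the sum of $\eta(z_i^+-z_i)/s_i$ over the rounds so far. Telescoping within each level gives
$$u_i=16^{-j_i}z_i+\frac{15}{16}\sum_{j<j_i}16^{-j}\bar z_{i,j},\qquad\|u_i\|\le\beta\sum_{j=0}^{j_i}2^{-j}\le2\beta.$$
Initially $P=0$, so summing (13) yields
$$\eta A(F(w)-F^\star)+\frac{\beta^2}{16}\sum_i(4^{j_i}-1)\le\sum_i\Big[\langle u_i,w_i^\star\rangle-\frac{\|z_i\|^2}{2\cdot16^{j_i}}-\frac{3\beta^2}{32}(4^{j_i}-1)\Big].$$
If $j_i=0$, then $u_i=z_i$ and $\|z_i\|<\beta$, so the bracket is at most $\min\{d_i^2/2,\beta d_i\}$. If $j_i\ge1$, it is at most $2\beta d_i-\beta^2/4\le\min\{4d_i^2,2\beta d_i\}$. □

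*Proof of Theorem 5.2.* Lemma C.1 and (4) give $\sum_i(4^{j_i}-1)\le K$ throughout the run. Hence $\sum_ij_i\le K/3$.

Every round with $\rho<1$ raises a level, so at least $2K/3$ rounds have $\rho=1$. Each of these increases $\sqrt A$ by at least $1/2$. At the end $A\ge K^2/9$, and since $\beta^2=\eta K\varepsilon$,
$$F(w)-F^\star\le\frac{36H}{\eta K^2}\le\varepsilon.$$
In every round $Z\le\sqrt\eta(n+K)\le2nT/K$. By Lemma 4.1, a round costs $O(nT/K+n\log n)$ expected queries.

Finally, $H\le\beta^{2-p}\|d\|_p^p$ for $1\le p\le2$. Inequality (5) says $\beta\ge64\|d\|_pK^{-1/p}$, which therefore implies (4). □

## D LOWER BOUNDS FOR ARBITRARY RANDOMIZED METHODS

We repeatedly use this consequence of Markov's inequality, for $W>0$:
$$U\ge0,\quad\mathbb EU\le W/2\quad\Longrightarrow\quad\Pr[W-U>W/4]\ge1/3.\tag{14}$$

### D.1 A Link That Hides Its Direction

Fix $D>0$ and $0<\nu\le1$. For $\|a\|\le\sqrt2$, define
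$$\omega(x)=\sqrt{D^2+(\|x\|-2D)_+^2},\qquad\lambda_a(x)=\big(|\langle a,x\rangle|-\nu\omega(x)\big)_+^2+9\nu(\|x\|-D)_+^2.$$

**Lemma D.1.** *The function $\lambda_a$ has a locally Lipschitz gradient and the following properties.*

1. *Almost everywhere, $0\preceq\nabla^2\lambda_a\preceq2aa^\top+26\nu I$. In particular, it is convex.*
2. *$\lambda_a(x)\ge\max\{0,\langle a,x\rangle^2-6\nu D^2\}$, and $\lambda_a(x)=0$ if $\langle a,x\rangle=0$ and $\|x\|\le D$.*
3. *If $|\langle a,x\rangle|\le\nu\|x\|/3$, then $\lambda_a$ and $\lambda_0$ have the same value and gradient at $x$.*

*Proof.* The function $\omega$ is positive, convex and 1-Lipschitz, has a Lipschitz gradient, and satisfies $\omega(x)\ge\|x\|/3$. This gives the regularity and property 3. Its Hessian vanishes for $\|x\|<2D$. Outside that ball its radial eigenvalue is $D^2/\omega^3\le3/\|x\|$, and its tangential eigenvalues are at most $1/\|x\|$.

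Where $u=|\langle a,x\rangle|-\nu\omega(x)$ is positive, the first term of $\lambda_a$ has Hessian $2\nabla u\nabla u^\top-2\nu u\nabla^2\omega$. The subtracted matrix is at most $6\sqrt2\,\nu I$ and vanishes for $\|x\|<2D$. The Hessian of the second term lies between $0$ and $18\nu I$, and is at least $9\nu I$ for $\|x\|\ge2D$. Together with $2\nabla u\nabla u^\top\preceq2aa^\top+8\nu I$, this proves property 1.

For property 2, put $e=(\|x\|-D)_+$. Both $\|x\|$ and $\omega(x)$ are at most $D+e$. The first term of $\lambda_a$ is therefore at least
$$\langle a,x\rangle^2-2\sqrt2\,\nu(D+e)^2\ge\langle a,x\rangle^2-6\nu(D^2+e^2).$$
Adding $9\nu e^2$ gives the lower bound. The vanishing claim is immediate. □

### D.2 The Hard Instances

Partition the blocks into groups. A group $G$ has a size $b$, an integer depth $\ell\ge1$, a distance $D_G\le D:=\|d\|_\infty$, and one distinguished block, its *head*. Independently for each $i\in G$, draw a uniformly random orthonormal sequence $v_{i,0},\dots,v_{i,\ell}\in\mathbb R^m$.

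Set $a_{i,t}=v_{i,t-1}-v_{i,t}$ for $1\le t\le\ell$. Set $a_{i,\ell+1}=0$ for the head and $a_{i,\ell+1}=v_{i,\ell}$ for the other blocks. With $c=D_G/\sqrt{\ell+1}$, define $f=\sum_Gf_G$, where
$$f_G(w)=\frac1{10}\Big[\Big(c-\sum_{i\in G}\langle v_{i,0},w_i\rangle\Big)^2+\sum_{i\in G}\sum_{t=1}^{\ell+1}\lambda_{a_{i,t}}(w_i)\Big].$$
Since $v_{i,0}v_{i,0}^\top+\sum_ta_{i,t}a_{i,t}^\top\preceq4I$, Lemma D.1 shows that $f$ is convex and blockwise 1-smooth for small $\nu$. Its minimum, zero, is attained by setting each head to $c\sum_tv_{i,t}$ and all other blocks to zero. The head then has norm $D_G$.

Let $q_i$ count the queries made so far to block $i$. The *truncated oracle* answers a query to block $i$ with $a_{i,t}$ replaced by zero for all $t\ge q_i+2$. In a run against this oracle, call a group *finished* if its head receives at least $\ell$ queries.

**Lemma D.2.** *Fix a query budget, and take $\nu$ small enough and then $m$ large enough. For any method, with probability at least $0.99$, the true and truncated runs coincide and the output satisfies*
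$$f_G(w)\ge\frac{D_G^2}{64\,b\ell^2}\quad\text{for every unfinished group }G.\tag{15}$$

*Proof.* The history of the truncated run depends on $v_{i,t}$ only for $t\le q_i$. Given these vectors and the history, every later $v_{i,t}$ is uniform on the unit sphere of a subspace of dimension at least $m-\ell$. For the next query point or the output, Markov's inequality gives
$$\Pr\big[|\langle v_{i,t},w_i\rangle|>\nu\|w_i\|/6\big]\le\frac{36}{\nu^2(m-\ell)}\qquad(t>q_i).$$
For large $m$, none of these finitely many events occurs, with probability at least $0.99$. Property 3 then shows inductively that the two runs coincide.

If $G$ is unfinished, property 3 also lets us replace the head's $a_{i,\ell+1}=0$ by $v_{i,\ell}$ without changing $f_G$ at the output. After this replacement, the $\ell+1$ numbers $\langle a_{i,t},w_i\rangle$ sum to $\langle v_{i,0},w_i\rangle$ in every block of $G$. Property 2 and Cauchy–Schwarz give
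$$10f_G(w)\ge\frac{c^2}{1+b(\ell+1)}-6\nu D^2b(\ell+1)\ge\frac{D_G^2}{6b\ell^2}-6\nu D^2b(\ell+1).$$
This implies (15) for small $\nu$ when $D_G>0$. For $D_G=0$, use $f_G\ge0$. □

### D.3 Proof of Theorem 5.3

In each case below, the error exceeds $\varepsilon$ with probability at least $1/3-0.01>1/4$. Averaging then gives a fixed instance on which the method fails.

**Adaptive schedules.** Let $R=\|d\|_1$, $\mu=R/n$ and $\varepsilon\le R^2/(1024n)$. Since $\sum_i\lfloor2d_i/\mu\rfloor\ge n$, there are integers $0\le b_i\le2d_i/\mu$ with sum $n$. For each $b_i>0$, form a group of size $b_i$ with distance $\mu b_i/2\le d_i$ and an independent uniformly random head. The instance belongs to $\mathcal F(d)$. Use the common depth $\ell=\lfloor R/(32\sqrt{n\varepsilon})\rfloor\ge1$, and suppose the budget is $N\le n\ell/16$.

Fix a group of size $b$, and compare the truncated run with the one in which this group has no head. They agree through the head's $\ell$th query. In the headless run, at most $b/4$ blocks receive $\ell$ queries among the first $\lfloor b\ell/4\rfloor$ queries to the group, and this set is independent of the head. The group is therefore finished within that many of its queries with probability at most $1/4$.

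The groups that receive more than $b\ell/4$ queries have total size at most $4N/\ell\le n/4$. So the finished groups have expected total size at most $n/2$. By (14), the unfinished groups have total size greater than $n/4$ with probability at least $1/3$. By (15), the error then exceeds $\mu^2n/(1024\ell^2)\ge\varepsilon$. Hence
$$N_{\rm adapt}>\frac{n\ell}{16}\ge\frac{\sqrt n\,R}{1024\sqrt\varepsilon}.\tag{16}$$

**Fixed schedules.** Let $\varepsilon\le\|d\|_2^2/256$. Use singleton groups of depth $\ell=\lfloor\|d\|_2/(16\sqrt\varepsilon)\rfloor$, and assign the distances $d_i$ by a uniformly random permutation. The block carrying $d_i$ receives at most $N/n$ queries in expectation. If $N\le n\ell/2$, it is finished with probability at most $1/2$. By (14) and (15), the error exceeds $\|d\|_2^2/(256\ell^2)\ge\varepsilon$ with the required probability. Thus $N_{\rm fixed}>n\|d\|_2/(64\sqrt\varepsilon)$.

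**Known distances.** Put $Q=\sum_id_i^{2/3}$ and $t=\sqrt{Q/\varepsilon}/17$. Take $\varepsilon$ small enough that $\ell_i=\lfloor td_i^{2/3}\rfloor\ge1$ whenever $d_i>0$. Make each such block a singleton group with distance $d_i$ and depth $\ell_i$, and let $f$ ignore the other blocks.

We have $\sum_i\ell_i\ge tQ/2$. If $N\le tQ/4$, the unfinished depths sum to at least $tQ/4$. Since $d_i^2/\ell_i^2\ge\ell_i/t^3$, (15) gives error at least $Q/(256t^2)>\varepsilon$. Thus $N_{\rm informed}>\|d\|_{2/3}/(68\sqrt\varepsilon)$.

**Upper bounds.** The fixed and informed bounds follow from (1) and Markov's inequality. For the adaptive bound, apply Theorem 5.2 with $p=1$ and $T=\max\{n,\lceil64R/\sqrt{n\varepsilon}\rceil\}$. The expected cost is $O(\sqrt nR/\sqrt\varepsilon+n^2\log n)$, and the first term dominates in the stated range. Stopping at four times the bound on the expected cost gives success probability at least $3/4$. □

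## E PROOFS FOR MODERATE ACCURACY

### E.1 The Cost of Finding the Blocks

*Proof of (7).* Sort $d_1\ge\dots\ge d_n$. Equation (6) and $\varepsilon\le\|d\|_2^2/64$ imply $1\le\kappa\le n$. Let $\ell=\lceil\kappa/16\rceil\le n/2$.

Use scalar blocks. For each odd $j\le n/\ell$, create a chain
$$f_j(w)=\frac14\Big[(d_{j\ell}-w_{i_1})^2+\sum_{t=2}^\ell(w_{i_{t-1}}-w_{i_t})^2\Big].$$
Place the coordinates of all chains at uniformly random distinct positions, and let $f=\sum_jf_j$. Setting every coordinate of chain $j$ to $d_{j\ell}$ gives the minimum, zero, so $f\in\mathcal F(d)$.

Fix a chain and condition on the positions of the others. Say that $i_1$ is *found* when it is first queried, and that $i_t$ is found when it is first queried after $i_{t-1}$ has been found. By induction, a zero-respecting method keeps $w_{i_t}=0$ until $i_t$ is found. Until then, its answers are those obtained by treating $i_t,\dots,i_\ell$ as unused coordinates held at zero.

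The other chains occupy at most $(n-\ell)/2$ positions. So when $i_{t-1}$ is found, or at the start if $t=1$, the position $i_t$ is uniform among at least $(n-\ell)/2\ge n/4$ positions. It is found within the next $n/16$ queries with probability at most $1/4$.

Finding the whole chain within $n\ell/32$ queries requires at least $\ell/2$ of these waiting times to be at most $n/16$. By Markov's inequality, this has probability at most $1/2$.

If $i_\ell$ is not found, Cauchy–Schwarz gives $f_j\ge d_{j\ell}^2/(4\ell)$ at the output. By monotonicity,
$$\sum_{j\text{ odd}}d_{j\ell}^2\ge\frac1{2\ell}\sum_{i\ge\ell}d_i^2.$$
By (14), with probability at least $1/3$ the error after $n\ell/32$ queries exceeds
$$\frac1{32\ell^2}\sum_{i\ge\ell}d_i^2.\tag{17}$$

If $\ell=1$, this is greater than $\varepsilon$. If $\ell\ge2$, then $\ell\le\kappa/8$, and (6) gives
$$\sum_{i\ge\ell}d_i^2\ge\kappa\varepsilon(\kappa-\ell+1)\ge\tfrac{15}{16}\kappa^2\varepsilon.$$
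Again (17) exceeds $\varepsilon$. Therefore $N_{\rm zr}>n\ell/32\ge\max\{n/32,\,n\kappa/512\}$.

The second term of (7) follows from (16) when $\varepsilon\le\|d\|_1^2/(1024n)$, and from $N_{\rm zr}>n/32$ otherwise. □

### E.2 Matching Bounds

As before, Markov's inequality converts expected costs into query budgets.

*Proof of Theorem 5.4(a).* Take $\beta^2=\kappa\varepsilon$, $M=288n$ and $K=\lceil64\kappa\log_2(2n)\rceil$. Each $d_i^2/\beta^2$ is at most $n$, and $\log_2(1+t)\le\min\{1,t\}\log_2(2n)$ on $[0,n]$. By (6), the hypothesis of Theorem 5.1 holds. Both terms of (3) are at most $\varepsilon/2$, and the cost is $O(n\kappa\log^2n)$. □

*Proof of Theorem 5.4(b).* Note that $Y=nX(X/n)^{1/p-1/2}$. The budget $T=\lceil64\max\{X,Y/n\}\rceil$ satisfies (5) on the whole ball, and $\min\{T,n\}=O(X)$. Theorem 5.2 gives the upper bound.

For the lower bound, put
$$k=\min\big\{n,\lfloor(D^2/(64\varepsilon))^{p/(p+2)}\rfloor\big\}\ge\min\{n,X/16\}.$$
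Let $d$ have $k$ entries equal to $Dk^{-1/p}$ and the rest zero. Each nonzero entry satisfies $d_i^2\ge64k\varepsilon$, so (7) applies with $\kappa=k$.

If $X\le16n$, then $Y\le4nX$ and $n\kappa\ge nX/16$. If $X>16n$, then $k=n$ and $\sqrt n\|d\|_1/\sqrt\varepsilon=Y\ge nX$. In both cases (7) gives $N_{\rm zr}=\Omega(nX+Y)$. □
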